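# Maximum Entropy Kernels on Closed Manifolds Are Generically Indefinite at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite list of features defines a kernel on probability measures, which compares the maximal entropies compatible with the moments of two measures and of their average. Cuturi, Fukumizu and Vert (2005) derived this kernel by Laplace's approximation and proposed to obtain positive definiteness by taking its width parameter $\beta$ large. We prove that no $\beta>0$ makes it positive definite when the features belong to an open dense set of smooth maps on a closed manifold. The same holds for von Mises–Fisher families, for trigonometric moments on the circle, and for all moments up to a given even degree on a cube. For these families, with moments in a fixed convex body inside the mean domain, we find the exact order of the failure as $\beta\to\infty$. The smallest indefinite Gram matrix has size $\Theta(\beta)$, the distance to positive definite kernels is $e^{-\Theta(\beta)}$, and evenly spread samples become indefinite at a mesh of order $1/\beta$.

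**Keywords:** semigroup kernels, exponential families, maximum entropy, Laplace transforms, analytic continuation

## 1. Introduction

When images or texts are represented by measures on a space of components, two of them can be compared through the dispersion of their average. Cuturi et al. (2005) showed that this gives a positive definite (p.d.) kernel when dispersion is measured by entropy or by generalized variance.

In their Section 7 they proposed a common extension of both kernels. One chooses features $f=(f_1,\dots,f_s)$ and summarizes a probability measure $\mu$ by its moments $x=\mu[f]$. Writing $-\chi(x)$ for the largest entropy of a density with these moments, their Equation (6) reads

$$k_\beta(x,y)=\exp\Big(\beta\big[\,2\chi(\tfrac{x+y}{2})-\chi(x)-\chi(y)\big]\Big).\tag{1}$$

Indicator features on a finite set give the entropy kernel. Quadratic features on $\mathbb R^d$ give powers of the normalized inverse generalized variance (IGV) kernel. In general (1) approximates a Bayesian mixture kernel when $\beta$ is large. The authors therefore suggested choosing $\beta$ large enough for positive definiteness, while noting that they had no general guarantee.

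We show that for generic smooth features on a closed manifold, and for several classical families, no $\beta$ is large enough. Even the features of the IGV kernel fail once the reference measure is restricted from the plane to the unit square. For these families we also determine what remains true on a fixed convex body of moments. To make *every* Gram matrix of size $N$ positive semidefinite, it is necessary and sufficient, up to constants, that $\beta$ grow linearly with $N$. Sufficiency holds for all bounded features.

The closest earlier work is that of Letac (2022). He calls a positive measure with Laplace transform $e^\chi$ a dual measure; its existence corresponds to the case $\beta=1/2$. He constructs duals for many explicit families and disproves their existence for others, such as the bilateral exponential and hyperbolic families. For determinants, the admissible exponents form the Gindikin–Wallach set (see Scott and Sokal, 2014), and Wei (2026) proves that all large inverse powers of hyperbolic polynomials are Laplace transforms. In those settings a large exponent does suffice. Like Scott and Sokal, we use the holomorphic extension of Laplace transforms as an obstruction. Here the obstruction is a complex branch point of $\chi$. For the uniform measure on an interval with one linear feature, such points are known as singularities of the inverse Langevin function (Rickaby and Scott, 2018). We find them for any number of features, with no closed formula available, and turn them into sharp bounds on finite Gram matrices.

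Section 2 fixes notations. Section 3 proves the positive results. Section 4 derives matching lower bounds from a branching property, and Section 5 gives a criterion for that property. Section 6 verifies the criterion and states the main result, Theorem 12.

## 2. Notations and Framework

This section introduces the quantities to be estimated and one tool from complex analysis.

### 2.1 Kernels from Exponential Families

Let $\nu$ be a finite nonzero measure on $\mathcal X$, and let $f_1,\dots,f_s$, $s\ge1$, be bounded measurable functions such that $1,f_1,\dots,f_s$ are linearly independent in $L^\infty(\nu)$. Let $V$ be the span of these $s+1$ functions. Put

$$\psi(\theta)=\log\nu[e^{\theta\cdot f}],\qquad \chi(x)=\sup_\theta\,(\theta\cdot x-\psi(\theta)),\qquad D(x,\theta)=\chi(x)+\psi(\theta)-\theta\cdot x.$$

The map $\nabla\psi$ is an analytic diffeomorphism from $\mathbb R^s$ onto the interior $\mathcal M$ of the convex support of $f$, with inverse $\nabla\chi$ (Barndorff-Nielsen, 1978, Chapter 9). Both potentials have positive definite Hessians. We have $D\ge0$, with equality exactly when $\theta=\nabla\chi(x)$. Other features with the same $V$ change $\chi$ only by an affine change of coordinates. If $f$ is continuous on a compact space, every point of $\mathcal M$ is the moment vector of a finitely supported probability measure, so our negative results apply to molecular measures.

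Throughout, $K\subset\mathcal M$ is compact and convex with nonempty interior. We study two quantities:

- $N_K(\beta)$ is the least number of points of $K$ whose Gram matrix under $k_\beta$ has a negative eigenvalue, and is infinite if there are no such points.
- $\Delta_K(\beta)$ is the infimum of $\sup_{K\times K}|k_\beta-k|$ over all p.d. kernels $k$ on $K$.

A finite set $P\subset K$ is *$h$-separated* if its points are at least $h$ apart, and *$h$-dense* if every point of $K$ is within $h$ of $P$. The positive constants $c,C$ may depend on the family and on $K$, and may change from line to line.

### 2.2 Propagation of Smallness

We use the two-constants theorem in the following form, which holds because a real ball is not pluripolar (Klimek, 1991, Section 4.5).

**Lemma 1** *Let $U\subset\mathbb C^n$ be open and connected, let $B\subset U$ be a translate of a ball of $\mathbb R^n$, and let $L\subset U$ be compact. There is $a\in(0,1)$ such that every holomorphic $H$ with $|H|\le A$ on $U$ and $|H|\le\varepsilon\le A$ on $B$ satisfies $|H|\le\varepsilon^aA^{1-a}$ on $L$.*

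Given a complex neighbourhood $U$ of $K$ and a functional $\Lambda H=\sum_ic_iH(x_i)$ with $x_i\in K$, we write $\|\Lambda\|$ for its norm on the bounded holomorphic functions on $U$. Applying one functional in each variable gives

$$|(\Lambda\otimes\Lambda')H|\le\|\Lambda\|\,\|\Lambda'\|\sup_{U\times U}|H|\tag{2}$$

for $H$ holomorphic on $U\times U$.

## 3. Positive Definiteness on Small or Separated Samples

We first approximate $k_\beta$ by a mixture kernel with exponentially small error. We then show that the mixture dominates the error on suitable samples.

### 3.1 A Correction of Jeffreys' Prior

Choose compact convex sets with $K\subset\operatorname{int}K_1$, $K_1\subset\operatorname{int}K_2$ and $K_2\subset\mathcal M$, and put $T=\nabla\chi(K_2)$. The next proposition is an elementary instance of Fourier inversion with analytic phase, in the spirit of Sjöstrand (1982). Fourier methods were applied to maximized likelihoods by Suzuki and Yamanishi (2018).

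**Proposition 2** *For large $\lambda$ there is a continuous function $w_\lambda$ on $T$ with $1\le w_\lambda\le C\lambda^{s/2}$ such that, uniformly in $x\in K_1$,*

$$\int_Te^{-\lambda D(x,\theta)}w_\lambda(\theta)\,d\theta=1+O(e^{-c\lambda}).$$

**Proof** The function $\chi$ is holomorphic near $K_2$. By Taylor's formula there is $r>0$ such that

$$\operatorname{Re}D(x+iy,\theta)\le D(x,\theta)-c|y|^2\qquad(x\in K_2,\ y\in[-r,r]^s).\tag{3}$$

Define

$$w(x,\theta)=\Big(\frac\lambda{2\pi}\Big)^s\int_{[-r,r]^s}e^{\lambda D(x+iy,\theta)}\,dy,\qquad w_\lambda(\theta)=w(\nabla\psi(\theta),\theta).$$

These numbers are real, by the symmetry $y\mapsto-y$. Rescaling $y$ by $\lambda^{-1/2}$ and using (3) for domination gives, uniformly on $T$,

$$w_\lambda(\theta)\sim(\lambda/2\pi)^{s/2}\sqrt{\det\nabla^2\psi(\theta)}.$$

This proves the bounds on $w_\lambda$.

Fix $x\in K_1$ and let $Q=\nabla\chi(x)+[-\varepsilon,\varepsilon]^s\subset T$, where $\varepsilon$ is small and independent of $x$. On $T\setminus Q$ we have $D(x,\theta)\ge c$, so this set contributes $O(e^{-c\lambda})$.

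For $\theta\in Q$, apply Stokes' theorem to the closed form $e^{\lambda D(z,\theta)}dz_1\wedge\dots\wedge dz_s$ on $[\nabla\psi(\theta),x]+i[-r,r]^s$. On the lateral boundary, (3) gives $\operatorname{Re}D\le C\varepsilon^2-cr^2$, which is negative for small $\varepsilon$. Hence $w_\lambda(\theta)=w(x,\theta)+O(e^{-c\lambda})$. Integrating in $\theta$ first, we obtain

$$\int_Qe^{-\lambda D(x,\theta)}w(x,\theta)\,d\theta=\int_{[-r,r]^s}G(y)\prod_{l=1}^s\frac{\sin\lambda\varepsilon y_l}{\pi y_l}\,dy,\qquad G(y)=e^{\lambda D(x+iy,\nabla\chi(x))}.$$

For small $\operatorname{Im}y$, (3) gives $|G(y)|\le\exp\lambda(C|\operatorname{Im}y|^2-c|\operatorname{Re}y|^2)$. Choose a small $\tau>0$ with $C\tau\le\varepsilon/2$. In the integral over $y_1$, indent the path at $0$ and split the sine into two exponentials. Move the path for $e^{\pm i\lambda\varepsilon y_1}$ to the other three sides of the rectangle $[-r,r]\pm i[0,\tau]$. There the integrands are $O(e^{-c\lambda})$, and the residue at $0$ contributes $G(0,y_2,\dots,y_s)$.

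Each remaining sine kernel has $L^1$ norm $O(\lambda)$, so we may repeat this in each variable. The result is $G(0)+O(e^{-c\lambda})$, and $G(0)=1$. ■

### 3.2 Gram Matrices

An entrywise approximation does not by itself control the sign of a Gram matrix, because nearby points make the matrix almost singular. We overcome this by an interpolation argument related to Turán's inequality for exponential sums (see Nazarov, 1994).

**Theorem 3** *For any bounded features and any $K$ as in Section 2.1, there are $c,C>0$ such that for all large $\beta$:*

*(i) $N_K(\beta)\ge c\beta$;*

*(ii) every $C/\beta$-separated subset of $K$ has a positive semidefinite Gram matrix;*

*(iii) $\Delta_K(\beta)\le e^{-c\beta}$.*

**Proof** The kernel

$$k^+_\beta(x,y)=\int_Te^{-\beta D(x,\theta)}e^{-\beta D(y,\theta)}w_{2\beta}(\theta)\,d\theta$$

is p.d. By Proposition 2 at the point $(x+y)/2$, it equals $k_\beta(x,y)(1+O(e^{-c\beta}))$ on $K_1\times K_1$. Since $k_\beta\le1$, this proves (iii).

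On a polydisc of small radius $2\rho$ about a point of $K\times K$, both kernels are holomorphic and bounded by $C\beta^{s/2}e^{C\rho\beta}$. Apply Lemma 1 to their difference, taking for $L$ the concentric polydisc of radius $\rho$. By scaling, the exponent in the lemma does not depend on $\rho$. For small $\rho$ we therefore get $\gamma>0$ with $|k_\beta-k_\beta^+|\le e^{-\gamma\beta}$ on $U\times U$ for large $\beta$, where $U$ is the complex $\rho$-neighbourhood of $K$ in the maximum norm.

For points $x_1,\dots,x_N\in K$ and real $c_i$, put $\Lambda H=\sum c_iH(x_i)$ and $\Phi(\theta)=\sum c_ie^{-\beta D(x_i,\theta)}$. By (2),

$$\sum_{i,j}c_ic_jk_\beta(x_i,x_j)\ge\|\Phi\|_{L^2(T)}^2-e^{-\gamma\beta}\|\Lambda\|^2.$$

For (i) and (ii) it thus suffices to prove

$$\|\Lambda\|\le e^{\gamma\beta/2}\|\Phi\|_{L^2(T)}.\tag{4}$$

Call $E(x)=\sum_{j\in\{0,\dots,n\}^s}b_je^{j\cdot x}$ a sum of degree $n$, and put $|E|_1=\sum|b_j|$. We have

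$$e^{j\cdot x}e^{-\beta D(x,\theta)}=e^{\beta(\psi(\theta+j/\beta)-\psi(\theta))}e^{-\beta D(x,\theta+j/\beta)}.$$

Since $\psi$ is Lipschitz, it follows that

$$\Big|\sum_ic_iE(x_i)e^{-\beta D(x_i,\theta)}\Big|\le C^n|E|_1\sum_j|\Phi(\theta+j/\beta)|.\tag{5}$$

*Small samples.* Let $\delta>0$ be small. By Chebyshev's bound for monic polynomials, for each coordinate $l$ every interval $[2m\delta,(2m+1)\delta]$, $m\in\mathbb Z$, contains a point $t$ with $\prod_i|t-x_{il}|\ge(\delta/4)^N$. Cutting at these points divides $\mathbb R^s$ into boxes with sides between $\delta$ and $3\delta$. At most $C_\delta$ of them meet $K$, and no $x_i$ lies on a cut.

Let $Q=\prod Q_l$ be a box containing a point $x_Q\in K$, and let $R_l=Q_l+i[-\delta,\delta]$. Put $\omega_l(t)=\prod_i(e^t-e^{x_{il}})$, so that $|\omega_l|\ge(c\delta)^N$ on $\partial R_l$. For $G$ holomorphic near $\prod R_l$, define

$$E(x)=\oint_{\partial R_1}\!\!\cdots\oint_{\partial R_s}G(z)\prod_l\frac{\omega_l(z_l)-\omega_l(x_l)}{\omega_l(z_l)\,(e^{z_l}-e^{x_l})}\,\frac{e^{z_l}dz_l}{2\pi i}.$$

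This is a sum of degree $N$ with $|E|_1\le C_\delta^N\sup_{\prod R_l}|G|$. By Cauchy's formula, $E(x_i)$ equals $G(x_i)$ if $x_i\in Q$ and $0$ otherwise.

Take $G=He^{\beta D(\cdot,\theta)}$, where $|H|\le1$ on $U$ and $|\theta-\nabla\chi(x_Q)|\le\delta$. Then $|G|\le e^{C_0\delta\beta}$ on $\prod R_l$, with $C_0$ independent of $\delta$. The left side of (5) is $|\sum_{x_i\in Q}c_iH(x_i)|$. If $\delta$ and $N/\beta$ are small, all the points $\theta+j/\beta$ lie in $T$. Averaging over $\theta$ and summing over the boxes gives

$$\|\Lambda\|\le C_\delta^Ne^{C_0\delta\beta}\|\Phi\|_{L^2(T)}.$$

Fix $\delta$ with $C_0\delta\le\gamma/4$. Then (4) holds for $N\le c\beta$, which proves (i).

*Separated samples.* Suppose that the points are $h$-separated and that $|c_1|$ is the largest $|c_i|$. Let $t(x)=|e^x-e^{x_1}|/R$, with exponentials taken coordinatewise and with $R$, depending only on $K$, such that $t\le1$ on $K$. For odd $q$, let $T_q$ be the Chebyshev polynomial and put

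$$E(x)=\Big(\frac{T_q(t(x))}{q\,t(x)}\Big)^{2s}.$$

This is a polynomial in $t(x)^2$, and hence a sum of degree $2sq$ with $|E|_1\le C^q$. Moreover $E(x_1)=1$ and $|E(x)|\le C(q|x-x_1|)^{-2s}$ on $K$. Separation gives $\sum_{i\ne1}|E(x_i)|\le C(qh)^{-2s}$.

Take $\varepsilon\beta\le q\le2\varepsilon\beta$ with $\varepsilon$ small, and $h=C_1/\beta$ with $C_1\ge1$ so large that the last sum is at most $1/4$. If $|\theta-\nabla\chi(x_1)|\le1/\beta$, then $e^{-\beta D(x_1,\theta)}\ge1/2$ for large $\beta$, so the left side of (5) is at least $|c_1|/4$. Averaging over these $\theta$ and using $N\le C\beta^s$, we get

$$\|\Lambda\|\le N|c_1|\le C^q\beta^{2s}\|\Phi\|_{L^2(T)}.$$

For small $\varepsilon$ and large $\beta$ this implies (4), which proves (ii). ■

## 4. Lower Bounds for Branched Families

We now isolate a property under which all three parts of Theorem 3 are optimal.

**Definition 4** *A real analytic function $\phi$ on an open interval $J$ is* branched *if it can be continued analytically along two paths in the strip $J+i\mathbb R$, with a common origin in $J$ and a common end, to germs whose difference is not constant. A family is* branched *if through every point of $\mathcal M$ there is a line $u\mapsto x(u)$ such that $\chi(x(u))$ is branched on $J=\{u:x(u)\in\mathcal M\}$.*

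By a *positive transform* we mean a function $L(u)=\int e^{ut}d\omega(t)$, where $\omega$ is a finite positive measure with compact support. It is entire and satisfies $|L(u)|\le L(\operatorname{Re}u)$. Given numbers $\lambda_n\ge\lambda_0>0$, call a sequence $\varepsilon_n$ *negligible* if $\lambda_n^{-1}\log|\varepsilon_n|\to-\infty$. The $\lambda_n$ need not tend to infinity.

The next lemma combines a quantitative form of Landau's argument on the abscissa of convergence (Widder, 1941) with Gonchar's (1972) principle that very fast approximation forces single-valuedness.

**Lemma 5** *If $\phi$ is branched on $J$, there is no sequence of positive transforms $L_n$ such that $L_n-e^{\lambda_n\phi}$ is uniformly negligible on a nondegenerate subinterval of $J$.*

**Proof** Call a nondegenerate compact subinterval *good* if such a sequence exists on it, and suppose that there is a good interval. We first show that every compact interval $J'\subset J$ containing it is good.

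Choose $R>0$ so small that the real $4R$-neighbourhood of $J'$ lies in $J$ and $\phi$ is holomorphic and bounded on the complex one. Let $[a,b]\subset J'$ be good, with measures $\omega_n$, and choose $u_0\in(a,b)$ with $b-u_0<R/2$. We have $|L_n|\le e^{C\lambda_n}$ on the strip over $[a,b]$. By Lemma 1, $|L_n-e^{\lambda_n\phi}|\le\varepsilon_n$ on a fixed disc about $u_0$, where $\varepsilon_n>0$ is negligible.

Choose integers $q_n$ with $q_n/\lambda_n\to\infty$ and $q_n=o(\log(1/\varepsilon_n))$. Cauchy's estimates, applied to $e^{\lambda_n\phi}$ on the disc of radius $3R$ and to the difference on the fixed disc, give

$$\int e^{u_0t}\sum_{k\le q_n}\frac{(2Rt)^{2k}}{(2k)!}\,d\omega_n(t)=\sum_{k\le q_n}\frac{(2R)^{2k}}{(2k)!}L_n^{(2k)}(u_0)\le e^{C\lambda_n}+C^{q_n}\varepsilon_n.$$

The last term tends to $0$. For $0\le 2Rt\le q_n$, the sum under the integral is at least $\frac12\cosh2Rt$. Let $\tilde L_n$ be the transform of the restriction of $\omega_n$ to $\{2Rt\le q_n\}$. Its part over $t<0$ is at most $L_n(a)$ at every $u\ge a$. Hence $|\tilde L_n|\le e^{C\lambda_n}$ on the strip over $[a,u_0+2R]$. On $[a,u_0]$ we have

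$$0\le L_n-\tilde L_n\le e^{-(b-u_0)q_n/(2R)}L_n(b),$$

which is negligible. Lemma 1, on the rectangle $(a,u_0+2R)+i(-R,R)$, shows that $\tilde L_n-e^{\lambda_n\phi}$ is also negligible on $[u_0,u_0+R]$. Thus $[a,b+R/2]$ is good. The same argument works to the left, and finitely many steps cover $J'$.

Now let the interior of $J'$ contain the real parts of both paths of Definition 4, and let $\phi_1,\phi_2$ be the terminal germs. The transforms $L_n$ associated with $J'$ are bounded by $e^{C\lambda_n}$ on the strip over $J'$. Applying Lemma 1 along two finite chains of discs shows that both $L_n-e^{\lambda_n\phi_1}$ and $L_n-e^{\lambda_n\phi_2}$ are negligible near the common end. Since $\phi_1-\phi_2$ is not constant, its real part is nonzero at some point there. At that point $|e^{\lambda_n\phi_1}-e^{\lambda_n\phi_2}|\ge e^{-C\lambda_n}$, a contradiction. ■

**Proposition 6** *Let the family be branched and let $\beta_0>0$. There is $C$ such that for every $\beta\ge\beta_0$ one can find at most $C\beta$ points $x_i\in K$ and real numbers $c_i$ with*

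$$\sum_i|c_i|=1,\qquad\sum_{i,j}c_ic_jk_\beta(x_i,x_j)\le-e^{-C\beta}.$$

**Proof** Take a line as in Definition 4 through an interior point of $K$, parametrized so that $x([0,1])\subset K$. Put $\phi(u)=\chi(x(u))$ and $F=e^{2\beta\phi}$. The Gram matrix of the points $x(i/2N)$, $0\le i\le2N$, is obtained from the Hankel matrix

$$\mathbf H=\Big[F\Big(\frac{i+j}{4N}\Big)\Big]_{0\le i,j\le2N}$$

by multiplying on both sides by a positive diagonal matrix with entries $e^{O(\beta)}$.

The Hilbert matrix $[1/(1+i+j)]$ of the same size has least eigenvalue at least $e^{-AN}$ for an absolute constant $A$. This follows from the exponential bound on the coefficients of the orthonormal Legendre polynomials on $[0,1]$. It suffices to find $M$ such that, for all $\beta\ge\beta_0$ and $N=\lceil M\beta\rceil$, the matrix $\mathbf H$ has an eigenvalue below $-e^{-(A+1)N}$. Rescaling the eigenvector then gives the $c_i$.

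Suppose that $N$ is large and $\mathbf H$ has no such eigenvalue. Then the function

$$\tilde F(u)=F(u)+\frac{2e^{-N}}{1+4Nu}$$

has a strictly positive definite Hankel matrix. Gaussian quadrature provides real nodes $z_m$ and positive weights $w_m$ with $\sum_mw_mz_m^k=\tilde F(k/4N)$ for $0\le k<4N$. Discard a node at $0$, if there is one, and write $z_m^2=e^{t_m/2N}$. The positive transform $L(u)=\sum_mw_me^{t_mu}$ agrees with $\tilde F$ at $u=l/2N$ for $1\le l<2N$. By convexity, $L\le e^{C\beta}$ on $[1/4,3/4]$.

On a fixed small disc about $1/2$, the function $L-\tilde F$ is therefore bounded by $e^{C\beta}$. It has at least $cN$ zeros in the concentric disc of half the radius. Dividing by the corresponding Blaschke factors, each of modulus at most $4/5$ on the smaller disc, gives $|L-F|\le e^{C\beta-cN}$ there.

If no $M$ existed, this would hold along a sequence with $\beta_n\ge\beta_0$ and $N_n/\beta_n\to\infty$. That contradicts Lemma 5 with $\lambda_n=2\beta_n$. ■

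These points are collinear, but the failure does not depend on their special position. To transfer it to an arbitrary fine sample we use a bound of a type familiar in scattered data interpolation (Madych and Nelson, 1992).

**Lemma 7** *Let $U$ be a connected open complex neighbourhood of $K$. For small $h$, every holomorphic $H$ that is bounded by $1$ on $U$ and vanishes on an $h$-dense subset of $K$ satisfies $|H|\le e^{-c/h}$ on $K$.*

**Proof** Translate so that the closed real ball $B_r$ about $0$ lies in $K$ and the closed complex ball of the same radius lies in $U$. For large $n>0$, put $G(z)=H(z)e^{-n\sum z_l^2}$, and let $m=\max_{B_r}|G|$ be attained at $x^*$.

Suppose that $m>e^{-nr^2/4}$. Then $|x^*|<r/2$. Choose a real unit vector $v$ such that $g(t)=G(x^*+tv)$ vanishes at some $t_0\in[0,h]$. On the disc $|t|\le r/2$ we have $|g|\le me^{nr^2/2}$, and on its real diameter $|g|\le m$. In either half-disc, the harmonic measure of the arc seen from $t$ is $O(|t|/r)$. Hence $|g(t)|\le me^{C_0n|t|}$, with $C_0$ independent of $n$. Schwarz's lemma on $|t|\le1/n$ now gives

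$$m=|g(t_0)-g(0)|\le2e^{C_0}mnh,$$

provided $h\le1/n$. This is false for $n=1/(4e^{C_0}h)$. For this $n$ we thus have $m\le e^{-nr^2/4}$, and so $|H|\le e^{-3nr^2/16}$ on $B_{r/4}$. Lemma 1 extends the bound to $K$. ■

**Theorem 8** *If the family is branched, then $k_\beta$ is p.d. on $K$ for no $\beta>0$. Moreover there are $c,C>0$ such that for all $\beta\ge1$:*

*(i) $N_K(\beta)\le C\beta$;*

*(ii) every $c/\beta$-dense finite subset of $K$ has an indefinite Gram matrix;*

*(iii) $\Delta_K(\beta)\ge e^{-C\beta}$.*

**Proof** Everything except (ii) is immediate from Proposition 6. For (ii), let $\Lambda$ be the functional given by that proposition. Let $U$ be a small connected neighbourhood of $K$, invariant under conjugation, such that $k_\beta$ is holomorphic and bounded by $e^{C\beta}$ on $U\times U$. Note that $\|\Lambda\|\le1$.

Let $P$ be $h$-dense. By Lemma 7, the restriction of $\Lambda$ to the functions vanishing on $P$ has norm at most $e^{-c/h}$. By the Hahn–Banach theorem, some linear combination $\Lambda'$ of evaluations on $P$ satisfies $\|\Lambda-\Lambda'\|\le e^{-c/h}$. By the symmetry of $U$ we may take its coefficients real. Inequality (2) gives

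$$(\Lambda'\otimes\Lambda')k_\beta\le-e^{-C\beta}+3e^{-c/h}e^{C\beta},$$

which is negative when $h\beta$ is small enough. ■

## 5. Branching through Laplace's Expansion

We look for branch points close to the boundary of $\mathcal M$, where the natural parameter is large. They are produced by a term of the partition function that is exponentially small for real parameters, but becomes significant near the imaginary direction.

Consider a basis $(1,g,a,b)$ of $V$, where $g\ge0$ is a single function and $a,b$ are lists of functions, possibly empty. Write $\eta=(\xi,\zeta)$ and

$$Z(\sigma,\eta)=\nu[e^{-\sigma g+\xi\cdot a+\zeta\cdot b}].$$

In this section and the next, asymptotic statements refer to $\operatorname{Re}\sigma\to+\infty$. They are uniform when $\operatorname{Im}\sigma$ is bounded below and the complex vector $\eta$ is bounded.

**Proposition 9** *Suppose that for some $\alpha,\delta>0$, some $\kappa\in[0,2)$ and some entire functions $A_0,A_1,A_2,B$,*

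$$\sigma^\alpha Z=A_0(\xi)+\frac{A_1(\eta)}\sigma+\frac{A_2(\eta)}{\sigma^2}+O(|\sigma|^{-3})+\sigma^{-\kappa}e^{-\delta\sigma}\big(B(\eta)+o(1)\big).\tag{6}$$

*Suppose also that $A_0(0)>0$, that the Hessian of $\log A_0$ at $0$ is invertible, that $A_1(0,\cdot)$ is a real quadratic polynomial with invertible Hessian, and that $B$ has no real zero. Then the family is branched.*

**Proof** Put $E(\sigma)=\sigma^{2-\kappa}e^{-\delta\sigma}$. We work with $\xi$ near $0$ and with $\sigma$ in a region

$$\Omega=\{\operatorname{Re}\sigma>R,\ \operatorname{Im}\sigma>-1,\ |E(\sigma)|<M\},$$

where $M$ will be fixed below and $R$ is then taken large. For $R>2/\delta$, the modulus $|E|$ decreases to $0$ along horizontal rays directed to the right. Hence $\Omega$ is connected and contains all large real numbers. The function $E$ remains bounded within any fixed distance of $\Omega$, so Cauchy's estimates allow us to differentiate the expansions below.

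*The moments.* Taking logarithms in (6) gives

$$\log Z=-\alpha\log\sigma+\ell_0(\xi)+\frac{\ell_1(\eta)}\sigma+\frac{\ell_2(\eta)+\tilde B(\eta)E(\sigma)+o(1)}{\sigma^2},$$

where $\ell_0=\log A_0$, $\ell_1=A_1/A_0$, $\tilde B=B/A_0$ and $\ell_2$ is holomorphic. The vector $(u,y,z)=(-\partial_\sigma,\partial_\xi,\partial_\zeta)\log Z$ therefore satisfies

$$u=\frac\alpha\sigma+\frac{\ell_1+\delta\tilde BE+o(1)}{\sigma^2},\qquad y=\nabla\ell_0+o(1),\qquad z=\frac{\partial_\zeta\ell_1+o(1)}\sigma.\tag{7}$$

For real parameters it is the mean of $(g,a,b)$. Thus $(0,y_0,0)$, with $y_0=\nabla\ell_0(0)$, lies in the closure of $\mathcal M$. Any given point of $\mathcal M$ has first coordinate $u_0>0$, and so lies on a line

$$x(u)=(u,\ y_0+uy_1,\ uz_1).$$

By convexity $x(u)\in\mathcal M$ for $0<u\le u_0$. We show that $\phi(u)=\chi(x(u))$ is branched.

*Restriction to the line.* The vector $(u,y,z)$ lies on the complexified line when

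$$(y-y_0-uy_1,\ z/u-z_1)=0.$$

By (7), the left side converges as a function of $\eta$ to $(\nabla\ell_0(\xi)-y_0,\ \partial_\zeta\ell_1(\eta)/\alpha-z_1)$. By our hypotheses, this limit has a real zero $\eta^*=(0,\zeta^*)$, at which its Jacobian is block triangular and invertible.

For large $R$ the equation therefore has a unique solution $\eta(\sigma)$ in a fixed small ball about $\eta^*$. This solution is holomorphic in $\sigma$, and it is real for real $\sigma$ by uniqueness. It satisfies $\eta(\sigma)\to\eta^*$ and $\eta'(\sigma)\to0$. Write $u(\sigma)$ for the corresponding value of $u$. Then (7) gives

$$W(\sigma):=\frac\alpha{u(\sigma)}=\sigma+c_0+c_1E(\sigma)+o(1),\qquad c_1=-\frac{\delta\tilde B(\eta^*)}\alpha\ne0,\tag{8}$$

with $c_0=-\ell_1(\eta^*)/\alpha$. These constants do not depend on $M$, and we now fix $M=2/(\delta|c_1|)$.

For large $R$ we have $\operatorname{Re}W>\alpha/u_0$ on $\Omega$. Hence $u$ maps $\Omega$ into the strip $0<\operatorname{Re}u<u_0$. Also, the function

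$$S(\sigma)=-\sigma+\eta(\sigma)\cdot(y_1,z_1)$$

has nonvanishing derivative on $\Omega$. Since $\nabla\chi$ inverts the mean map, $\phi'(u(\sigma))=S(\sigma)$ for large real $\sigma$.

*A critical point.* Because $\kappa<2$, there are points $\sigma_n$ with real and imaginary parts tending to $+\infty$ and $|c_1E(\sigma_n)|=1/\delta$. Along a subsequence, $c_1E(\sigma_n)\to\gamma$ with $|\gamma|=1/\delta$. The function $\tau+\gamma e^{-\delta\tau}$ has a purely imaginary critical point. For $\tau$ near that point and $n$ large we have $\sigma_n+\tau\in\Omega$, and (8) gives the uniform convergence

$$W(\sigma_n+\tau)-\sigma_n-c_0\longrightarrow\tau+\gamma e^{-\delta\tau}.$$

By Hurwitz's theorem $W$, and hence $u$, has a critical point in $\Omega$.

Near this point $S$ is injective and $u$ is not. So there are noncritical points $\sigma',\sigma''\in\Omega$ with $u(\sigma')=u(\sigma'')$ and $S(\sigma')\ne S(\sigma'')$. Join a large real point to each of them within $\Omega$, avoiding the discrete set of critical points of $u$. The images of these paths under $u$ lie in the strip and have the same ends. Along them $S\circ u^{-1}$ continues $\phi'$, with different terminal values. Integrating gives the required continuations of $\phi$. ■

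## 6. Smooth Features on Compact Spaces

We verify the criterion first under a Morse condition, then for generic features, and finally for classical families. In Sections 6.1 and 6.2, $\mathcal X$ is a closed manifold (compact, without boundary) of dimension $d\ge1$, $\nu$ has a smooth positive density, and $f$ is smooth.

### 6.1 A Morse Condition

**Proposition 10** *The family is branched if $V$ contains a Morse function $g\ge0$, with zeros $p_1,\dots,p_k$ where $k\ge1$, such that:*

*(M1) every element of $V$ that vanishes together with its differential at all the $p_i$ is a multiple of $g$;*

*(M2) the least positive critical value $\delta$ of $g$ is taken at only one critical point.*

**Proof** Choose $b$ so that $(g,b)$ is a basis of the elements of $V$ vanishing at all the $p_i$, and complete it to a basis $(1,g,a,b)$. Split the integral $Z$ by a partition of unity. Since $|e^{-\sigma g}|\le1$, integration by parts shows that a piece without critical points is $O(|\sigma|^{-m})$ for every $m$.

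Near a critical point we use Morse coordinates and the expansion of Gaussian integrals (Hörmander, 1983, Lemma 7.7.3). This expansion holds to every order for nondegenerate quadratic forms with nonnegative real part, and its remainder is controlled by finitely many derivatives of the amplitude. The zeros of $g$ thus contribute the first four terms on the right of (6), with $\alpha=d/2$ and

$$A_0(\xi)=\sum_iw_ie^{\xi\cdot a(p_i)},\qquad w_i>0.$$

No nontrivial combination of the functions $a$ is constant on the $p_i$. The Hessian of $\log A_0$ at $0$, which is their covariance matrix, is therefore invertible.

The coefficient $A_1(0,\zeta)$ is obtained by applying real differential operators of order two to $e^{\zeta\cdot b}$ at the $p_i$, where $b$ vanishes. It is a polynomial of degree at most two, with quadratic part

$$\frac12\sum_iw_i\,\nabla(\zeta\cdot b)(p_i)^\top\,[\nabla^2g(p_i)]^{-1}\,\nabla(\zeta\cdot b)(p_i).$$

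By (M1) this form is strictly positive definite.

Now consider a critical point $p$ with $g(p)>0$, and a piece supported where $g\ge g(p)/2$. We claim that it contributes

$$\sigma^{-d/2}e^{-\sigma g(p)}\big(\gamma_pe^{\xi\cdot a(p)+\zeta\cdot b(p)}+o(1)\big)+O(|\sigma|^{-m}),\qquad\gamma_p\ne0.$$

If $\operatorname{Re}\sigma\ge\log^2|\sigma|$, both the piece and the main term are $O(|\sigma|^{-m})$. Otherwise $\operatorname{Im}\sigma\sim|\sigma|$, and we absorb $e^{-(\operatorname{Re}\sigma)g}$ into the amplitude. Each derivative of the new amplitude is bounded by a power of $\log|\sigma|$, and at $p$ it carries the further factor $e^{-(\operatorname{Re}\sigma)g(p)}$. The expansion in $\operatorname{Im}\sigma$, taken to sufficiently high order, proves the claim.

Critical values above $\delta$ are absorbed in the $o(1)$ term of (6). By (M2), expansion (6) holds with $\kappa=0$ and with $B$ a nonzero multiple of a single exponential. Proposition 9 applies. ■

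### 6.2 Generic Features

**Proposition 11** *For every $s\ge1$, the hypotheses of Proposition 10 hold on an open dense subset of $C^\infty(\mathcal X,\mathbb R^s)$.*

**Proof** Linear independence of $1,f_1,\dots,f_s$ is an open and dense condition, which we assume. Let $\mathcal G$ be the set of $f$ that admit a function $g$ as in Proposition 10 for which, in addition, the points $f(p_i)$ are affinely independent.

*Openness.* Write $g=v\cdot(1,f)$. Under small changes of $v$ and $f$, this function remains Morse and its critical points move continuously. The derivative in $v$ of its $k$ lowest critical values has rows $(1,f(p_i))$, so it is surjective. By the implicit function theorem, for every nearby $f$ there is a nearby $v$ making these $k$ values zero. The other critical values remain positive, so the new function is nonnegative. Affine independence and (M2) persist. So does (M1), since the dimension of the kernel of a linear map cannot increase under a small perturbation.

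*Density.* Let $\mathcal O$ be a nonempty open set of features. Given a basis $(1,g_1,\dots,g_s)$ of $V$, any small perturbation of one $g_j$, with the others fixed, is realized by a small perturbation of $f$.

Let $k$ be the largest integer such that, for some $f\in\mathcal O$, a nonzero nonnegative $g\in V$ vanishes at $k$ points $p_i$ with affinely independent images. Then $1\le k\le s+1$. By adding a small nonnegative function to $g$, we make the $p_i$ its only zeros and make them nondegenerate. A further perturbation away from them makes $g$ Morse with distinct positive critical values. It remains to prove (M1).

Suppose that some $g_1\in V$, not proportional to $g$, vanishes with its differential at all the $p_i$. Then $g_1/g$ is bounded off the $p_i$. The function

$$g^*=g_1-\big(\inf g_1/g\big)\,g$$

is nonnegative, is linearly independent of $1$ and $g$, and satisfies $\inf g^*/g=0$. Hence either $g^*$ has a zero $p\notin\{p_1,\dots,p_k\}$, or its Hessian is degenerate at some $p_i$.

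We reduce the second case to the first by perturbing $g^*$, with $g$ fixed. Take coordinates $(t,v)\in\mathbb R\times\mathbb R^{d-1}$ at $p_i$ with $\partial_t$ in the kernel of the Hessian, and add a small cut-off multiple of $t^4+|v|^2$. The Morse lemma with parameter $t$ puts the result in the form $m(t)+|v|^2$. Here $m(t)\ge ct^4$ and $m''(0)=0$, so $m$ vanishes to order exactly four. After a change of the variable $t$, the function is $t^4+|v|^2$.

Now add $\tau^2t^2-2\tau t^3$, multiplied by a fixed cutoff equal to $1$ near the origin. For small $\tau>0$ the function stays nonnegative, and near the origin it equals $t^2(t-\tau)^2+|v|^2$. It keeps its zeros and gains the zero $p=(\tau,0)$.

In both cases we obtain features in $\mathcal O$, with the same values at the $p_i$, and a nonzero nonnegative element of $V$ vanishing at $p_1,\dots,p_k,p$. Since $g(p)>0=g(p_i)$, the point $f(p)$ is outside the affine hull of the $f(p_i)$. This contradicts the maximality of $k$. ■

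### 6.3 The Main Result

**Theorem 12** *Consider any of the following families:*

*(a) features in the open dense set of Proposition 11, on a closed manifold of positive dimension with a smooth positive density;*

*(b) the von Mises–Fisher family, that is, linear features on the sphere $S^d$, $d\ge1$, with uniform measure;*

*(c) all trigonometric polynomials of degree at most $r\ge1$ on the circle with uniform measure;*

*(d) all polynomials of degree at most $r$ on $[0,1]^d$ with Lebesgue measure, where $r=1$ or $r\ge2$ is even.*

*Then for every $\beta>0$ the kernel $k_\beta$ fails to be p.d. on every nonempty open subset of $\mathcal M$. For every compact convex $K\subset\mathcal M$ with nonempty interior there are $c,C>0$ such that, for all large $\beta$,*

$$c\beta\le N_K(\beta)\le C\beta,\qquad e^{-C\beta}\le\Delta_K(\beta)\le e^{-c\beta}.$$

*For these $\beta$, the Gram matrix of a finite subset of $K$ is positive semidefinite if the set is $C/\beta$-separated, and indefinite if it is $c/\beta$-dense.*

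**Proof** By Theorems 3 and 8 it suffices to show that each family is branched. Case (a) follows from Propositions 10 and 11.

In case (b), let $g$ be one minus the first coordinate. Its only critical points are the two poles, and (M1) and (M2) hold.

In case (c), take $g(t)=\prod_{i=1}^r(1-\cos(t-t_i))$ with distinct $t_i$. A nonzero trigonometric polynomial of degree at most $r$ has at most $2r$ zeros, counted with multiplicity. This gives (M1). Applied to $g'$, it also shows that $g$ is Morse, with one maximum between consecutive zeros. Condition (M2) is trivial for $r=1$. For $r\ge2$ it holds when $t_2$ is close enough to $t_1$, since the maximum between them tends to $0$ while the other maxima do not.

In case (d), write points of the cube as $(t,v)$ with $t\in[0,1]$. For $r=1$, take $g=t$ and $a=v$. Then $\sigma Z=(1-e^{-\sigma})\int e^{\xi\cdot v}dv$, and Proposition 9 applies directly.

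For $r=2k$, take $g=\prod_{i=1}^k(t-t_i)^2$ with distinct $t_i\in(0,1)$. Choose $a,b$ as in Proposition 10, with the slices $\{t=t_i\}$ in place of the points $p_i$. The derivative $g'$ has $2k-1$ simple zeros, so we can expand the integral over $t$ as in that proof and then integrate over $v$. This gives $\alpha=1/2$ and

$$A_0(\xi)=\sum_iw_i\int e^{\xi\cdot a(t_i,v)}dv.$$

As before, the Hessian of $\log A_0$ at $0$ is invertible. The quadratic part of $A_1(0,\zeta)$ is a positive combination of the integrals $\int(\zeta\cdot\partial_tb(t_i,v))^2dv$. It is strictly positive definite, because a polynomial of degree at most $2k$ that vanishes to second order on all $k$ slices is a constant multiple of $g$.

The only new terms come from the endpoints $t_*\in\{0,1\}$. Put $I(t_*)=\int e^{\xi\cdot a(t_*,v)+\zeta\cdot b(t_*,v)}dv$. By integration by parts, an endpoint contributes

$$\sigma^{-1}e^{-\sigma g(t_*)}\big(\pm I(t_*)/g'(t_*)+o(1)\big)+O(|\sigma|^{-m}).$$

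For $k=1$ choose $t_1=1/3$. The endpoint $t_*=0$ then gives (6) with $\delta=1/9$ and $\kappa=1/2$. For $k\ge2$ choose $t_2$ so close to $t_1$ that the maximum point $t_*$ between them has a smaller value than the endpoints and all other local maxima. Then (6) holds with $\delta=g(t_*)$ and $\kappa=0$. In both cases $B$ is a nonzero multiple of $I(t_*)$, which has no real zero. Proposition 9 completes the proof. ■

The theorem also bears on a question studied by Barron et al. (2014), namely when a maximized likelihood is a Bayes mixture with positive weights. For $n$ observations with empirical moments $x\in\mathcal M$, the maximized likelihood is $e^{n\chi(x)}$. A positive mixture representation on a ball of values of $x$ would make $k_{n/2}$ p.d. on that ball. For the families of Theorem 12 there is thus no such representation at any sample size for which the empirical moments cover an open set.

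## 7. Conclusion

The positive definiteness of the entropy and IGV kernels does not extend to generic smooth features on a closed manifold, at any value of $\beta$. For the families of Theorem 12, a guarantee for all samples of size $N$ in $K$ requires $\beta$ of order at least $N$, and this order suffices. Evenly spread samples need less. When their separation and density are both of small order $h$, positive semidefiniteness begins at $\beta$ of order $1/h$. Since $-\log k_\beta(x,y)$ is comparable to $\beta|x-y|^2$ on $K$, neighbouring entries only become small at $\beta$ of order $1/h^2$. This quantifies the tradeoff between positivity and diagonal dominance described by Cuturi et al. (2005).

Our constants depend on the family and on $K$, and we have not made them explicit. We have not treated odd degrees $r\ge3$ on the cube. Nor have we decided whether some nongeneric smooth features on a connected closed manifold give a p.d. kernel.
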